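\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}

\begin{document}

\title{\textsc{Dominance without Information Sets in Games with Unawareness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schipper (2026) characterizes strong rationalizability in finite dynamic games with unawareness by a dominance procedure that takes the information sets of the extensive form as an input. He describes a characterization by normal-form objects as elusive. We give one for the same class of games. Consider the reduced normal form that lists, for each strategy profile, the terminal node reached in each of the ordered trees. We show that this table reveals which choices are made with awareness of a tree, and that iterated dominance defined on it equals strong rationalizability at every level. Payoffs can replace terminal nodes if the terminal nodes of each tree have distinct payoff vectors. Weak dominance on the same table yields prudent rationalizability, whereas Schipper's version of iterated admissibility can eliminate all strategies of a player. Finally, in the procedure for strong rationalizability, the order of elimination affects the outcomes in a tree only through what survives in less expressive trees. It can change the outcomes, but not if unaware players are never surprised.

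\bigskip
\noindent \textbf{JEL-Classifications: } C72, D83.
\end{abstract}

\section{Introduction}

A player who is unaware of some actions reasons within a smaller game than the one she is playing, and her view may expand as play proceeds. Heifetz, Meier, and Schipper (2013) model this with an ordered family of game trees, in which the information set held at a node may lie in a less expressive tree. Other frameworks are due to Halpern and R\^ego (2014) and Feinberg (2021). Two leading solution concepts for such games are strong rationalizability (Pearce, 1984, Battigalli, 1997, Heifetz, Meier, and Schipper, 2013) and its cautious counterpart, prudent rationalizability (Heifetz, Meier, and Schipper, 2021).

In standard games, strong rationalizability equals iterated conditional strict dominance (Shimoji and Watson, 1998). Schipper (2026, Theorem 1) extends this equivalence to unawareness.\footnote{Earlier versions of that paper, first posted on arXiv in 2023, were joint with Martin Meier. We refer to the version of April 2026.} His procedure runs on a family of normal forms, but it must be told the information sets of the extensive form and the trees in which they lie. He notes that standard games admit a characterization in terms of the normal form itself. He calls such a result ``elusive'' under unawareness, because awareness is specified in the extensive form. This leaves open whether the normal form retains what is strategically relevant, as Kohlberg and Mertens (1986) argued for standard games.

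We show that for strong rationalizability it does, provided that the normal form records terminal nodes. Take a single table whose entry at a strategy profile lists the terminal node reached in each tree, and merge duplicate strategies. We prove that this table and the order on the trees reveal whether a choice between two terminal nodes is made with awareness of their tree (Proposition~\ref{reveal}). We then compare only strategies that differ through such choices. Our main result, Theorem~\ref{main}, is that the resulting elimination procedure equals strong rationalizability at every level, in every finite game of Schipper's class. The procedure refers to no information sets, decision nodes, or partial strategies. It also yields a notion of normal-form information set for games with unawareness, and Schipper's characterization follows from it (Proposition~\ref{tests}).

The same idea applies to weak dominance. Schipper (2026, Theorem 3) states that prudent rationalizability equals a version of iterated admissibility, and argues that admissibility must draw on the extensive form. That theorem does not hold as stated. In the example of the next section, the procedure eliminates all strategies of a player in the first round. Theorem~\ref{prudent} gives a version that does characterize prudent rationalizability and needs no information sets. It extends results of Brandenburger and Friedenberg (2011) and De Vito (2025) for standard games.

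We also ask whether all dominated strategies must be removed in every round. Without unawareness, the order of elimination of conditionally strictly dominated strategies does not affect the outcomes (Chen and Micali, 2013). We show that with unawareness it can, even with two players and two trees. Theorem~\ref{order} identifies the only channel, namely the behavior that unaware players bring with them from less expressive trees. It restores order independence when these players are never surprised. Proposition~\ref{converse} determines exactly which standard games can be the less expressive of two trees without ever making outcomes depend on the order.

Several ingredients come from the study of standard games. Our table generalizes the $Z$-reduced normal form of Battigalli, Leonetti, and Maccheroni (2020), who characterize the standard game structures that share it. Equivalence transformations for a model of unawareness are studied by Hoshi and Isaac (2011). Our dominance relation is the distinguishable dominance of Chen and Micali (2013), who relate it to conditional dominance. Normal-form information sets are due to Mailath, Samuelson, and Swinkels (1993). Our treatment of elimination orders uses the confluence method of Apt (2004) and Chen and Micali (2013). The inclusion in Theorem~\ref{order}(i) is close in spirit to the monotonicity theorem of Battigalli and Catonini (2026) for games with payoff uncertainty.

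Section~\ref{example} presents an example, and Section~\ref{model} the model and its normal form. Sections~\ref{strong} and~\ref{adm} treat strong and prudent rationalizability. Section~\ref{orders} studies the order of elimination. All proofs are in the appendix.

\section{Introductory Example\label{example}}

Colin decides whether to hire Rowena ($H$) or not ($N$). If hired, she does routine work ($R$) or explores ($E$). After exploring, she uses a basic method ($B$) or a new method ($M$). This defines a tree $T$ with the following terminal nodes, where Rowena's payoff is listed first.
\begin{center}
\begin{tabular}{l|cccc}
Play & $N$ & $H,R$ & $H,E,B$ & $H,E,M$ \\ \hline
Terminal node & $w$ & $x$ & $y$ & $z$ \\
Payoffs & $(0,2)$ & $(2,3)$ & $(1,0)$ & $(3,1)$
\end{tabular}
\end{center}
Colin is aware of $T$. Rowena discovers $M$ only by exploring. At her first move she has in mind the subtree $T'$ that starts with this move and omits $M$. Its terminal nodes are copies $x'$ and $y'$ of $x$ and $y$. So her first information set lies in $T'$, while the one she holds after $E$ in $T$ lies in $T$.

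In $T'$, routine work pays 2 and exploring pays 1. Hence Rowena chooses $R$, and Colin, who foresees this, hires her. Strong and prudent rationalizability both predict $x$.

Now forget the trees and list the terminal nodes reached in $T$ and $T'$, merging Rowena's two strategies that begin with $R$.
\begin{center}
\begin{tabular}{c|cc}
 & $N$ & $H$ \\ \hline
$R$ & $w\,;\,x'$ & $x\,;\,x'$ \\
$EB$ & $w\,;\,y'$ & $y\,;\,y'$ \\
$EM$ & $w\,;\,y'$ & $z\,;\,y'$
\end{tabular}
\end{center}
In the $T$-entries, $EM$ is better than $R$ wherever they differ. Yet $R$ must not be eliminated, because Rowena cannot make this comparison when she chooses $R$. The table itself tells us so. The node $x$ occurs only together with $x'$, while $y$ and $z$ occur only together with $y'$. Thus she can switch from $y$ to $z$ without changing her behavior in $T'$, but not from $x$ to $z$. Had she been aware of $M$ from the start, her plans in the two trees would be chosen separately. The table would have six rows, and each of $x,y,z$ would occur with both $x'$ and $y'$. We will show that awareness can always be read off in this way.

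\section{Dynamic Games with Unawareness\label{model}}

We use the model of Heifetz, Meier, and Schipper (2013) in the version of Schipper (2026), which has no moves of nature. There is a finite set $I$ of players and a finite tree $T_1$ of feasible plays. Several players may be active at a node. A family $\mathbf{T}$ of subtrees, including $T_1$, is ordered by inclusion $\preceq$. In each tree, the immediate successors of a node correspond one-to-one to the profiles of actions available there. Its terminal nodes are terminal in $T_1$ and carry the same payoffs. Copies of a node in different trees count as different nodes.

A player $i$ who is active at node $n$ holds an information set $\pi_i(n)$. It lies either in the tree of $n$ or in a less expressive tree. We call $i$ \emph{aware at $n$} in the first case and \emph{unaware at $n$} in the second. Appendix~\ref{properties} lists the properties of information sets, which include perfect recall. An information set $g$ \emph{precedes} an information set $h$ of the same player and tree if every node of $h$ has a strict predecessor in $g$.

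We say that $T'$ is \emph{below} $T$ if $T'\neq T$ and one can get from $T$ to $T'$ by repeatedly passing from a tree to the tree of an information set held at one of its nodes. This implies $T'\prec T$, so ``below'' is a strict partial order.

A strategy $s_i\in S_i$ selects an action at each information set of $i$ in each tree, and takes the action $s_i(\pi_i(n))$ at $n$. Its restriction to the information sets in $T$ and in the trees below $T$ is the \emph{$T$-partial strategy} $s_i^T$. A superscript $T$ on a set of strategies or profiles denotes the set of their restrictions. A profile $s\in S=\prod_i S_i$ determines a terminal node $z^T(s)$ in each tree $T$, which we call its \emph{outcome} in $T$, and payoffs $u_i^T(s)$. Both depend only on $s^T$.

A profile \emph{reaches} the nodes on the paths to its outcomes, and the information sets that contain such nodes. A strategy, or a profile of the opponents, \emph{allows for} a node or information set if it is part of a profile that reaches it. For an information set $h$ of $i$, let $S(h)$ be the set of profiles reaching $h$, and let $S_i(h)$ and $S_{-i}(h)$ be its projections. The \emph{$h$-replacement} $s_i/t_i^h$ agrees with $t_i$ at $h$ and at the information sets that $h$ precedes, and with $s_i$ elsewhere.

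Belief systems in the sense of Schipper (2026) exist only if every information set is reached by some profile. We maintain a weaker assumption throughout.
\begin{itemize}
\item[(R)] If some profile reaches a node $n$ at which $i$ is active, then some profile reaches $\pi_i(n)$.
\end{itemize}
Information sets that no profile reaches carry no beliefs.

\subsection{Associated Outcome Form}

The \emph{outcome form} of the game consists of the sets $S_i$, the ordered set $(\mathbf{T},\preceq)$, the maps $z^T$, and the payoffs of the outcomes. Strategies, trees, and outcomes are treated as mere labels. The \emph{reduced outcome form} merges strategies of a player that give the same outcome in every tree against every profile of the opponents. The second table of Section~\ref{example} is an instance.

Fix a tree $T$. The \emph{lower row} of $s_i$ is the list of maps $(z^{T'}(s_i,\cdot))_{T'\prec T}$.

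\begin{defin}[Alignment] The \emph{shadow} for player $i$ of an outcome $z$ in $T$ is the set of lower rows of those $s_i$ for which $z^T(s_i,s_{-i})=z$ for some $s_{-i}$. Strategies $s_i$ and $t_i$ are \emph{$T$-aligned} if $z^T(s_i,s_{-i})$ and $z^T(t_i,s_{-i})$ have the same shadow for $i$, for every $s_{-i}\in S_{-i}$.
\end{defin}

Alignment is an equivalence relation and is determined by the reduced outcome form. To interpret it, say that $s_i$ and $t_i$ \emph{part at} a node $n$ if both reach $n$ against some common $s_{-i}$ and take different actions there.

\begin{prop}\label{reveal} Two strategies of player $i$ are $T$-aligned if and only if $i$ is aware at every node of $T$ at which they part.
\end{prop}

Call two strategies \emph{$T$-siblings} if they induce the same partial strategy in every tree below $T$. They then take the same action at each node of $T$ where the player is unaware. So $T$-siblings are $T$-aligned.

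\section{Strong Rationalizability and Iterated Distinguishable Dominance\label{strong}}

For $Y_{-i}\subseteq S_{-i}$ and an information set $h\subseteq T$ of player $i$, write
\[
Y_{-i}[h]=\left(Y_{-i}\cap S_{-i}(h)\right)^T .
\]
A \emph{belief system} $b_i$ specifies a belief $b_i(h)\in\Delta(S_{-i}[h])$ for each $h$ with $S(h)\neq\emptyset$. If $g$ precedes $h$ and $b_i(g)(S_{-i}[h])>0$, then $b_i(h)$ must be the conditional of $b_i(g)$. A strategy $s_i$ is \emph{rational at} $h\subseteq T$ if it does not allow for $h$, or if no $h$-replacement of it has a higher expected payoff $u_i^T$ against the belief at $h$.

\begin{defin}[Strong rationalizability] Let $S_i^0=S_i$. Let $S_i^{k+1}$ consist of the strategies that are rational at all information sets for some belief system $b_i$ such that
\[
b_i(h)\left(S^\ell_{-i}[h]\right)=1\quad\mbox{whenever $\ell\leq k$ and } S^\ell_{-i}[h]\neq\emptyset .
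\]
The strongly rationalizable strategies are those in $S_i^\infty=\bigcap_k S_i^k$.
\end{defin}

This is Definition 1 of Schipper (2026) with the nested sets of beliefs written out.

We turn to dominance. Given $s_i$, a mixture $\sigma_i\in\Delta(S_i)$, and $Y_{-i}\subseteq S_{-i}$, consider the profiles $s_{-i}\in Y_{-i}$ against which some strategy in the support of $\sigma_i$ yields an outcome in $T$ other than $z^T(s_i,s_{-i})$. Following Chen and Micali (2013), we say that $\sigma_i$ \emph{distinguishably dominates} $s_i$ at $T$ on $Y_{-i}$ if there is such a profile, and $u_i^T(\sigma_i,s_{-i})>u_i^T(s_i,s_{-i})$ for all of them.

\begin{defin}[Iterated distinguishable dominance]\label{dom} Let $Y=\prod_j Y_j\subseteq S$. A strategy $s_i\in Y_i$ is \emph{$T$-dominated in $Y$} if it is distinguishably dominated at $T$ on $Y_{-i}$ by a mixture of strategies in $Y_i$ that are $T$-aligned with $s_i$. Let $D^0=S$ and
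\[
D_i^{k+1}=\{s_i\in D_i^k : \mbox{there is no $T\in\mathbf{T}$ such that $s_i$ is $T$-dominated in $D^k$}\}.
\]
\end{defin}

\noindent\textbf{Example (Continued) } Rowena's strategies $EB$ and $EM$ are $T$-aligned, but $R$ is $T$-aligned with neither. All three are $T'$-aligned, since no tree is less expressive than $T'$. The first round removes $EB$ and $EM$, which are $T'$-dominated by $R$. The second round removes $N$.\hfill$\Box$

\begin{theo}\label{main} In every finite dynamic game with unawareness, $D_i^k=S_i^k$ for all $i\in I$ and $k\geq 0$. Hence $\bigcap_k D_i^k=S_i^\infty$.
\end{theo}

Definition~\ref{dom} uses only the outcome form and is unaffected by merging duplicates. We therefore obtain the following invariance.

\begin{cor} Finite dynamic games with unawareness that have the same reduced outcome form, up to relabeling, have the same strongly rationalizable reduced strategies at every level. If the terminal nodes of each tree have distinct payoff vectors, these strategies are determined by the payoff functions $(u_i^T)_{i\in I,T\in\mathbf{T}}$ and the order on $\mathbf{T}$.
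\end{cor}

Some condition on ties is needed for the second statement, even with a single tree. Suppose an entrant stays out for payoffs $(1,2)$, or enters and is then fought for $(0,0)$ or accommodated for $(2,1)$. Only entry and accommodation are strongly rationalizable. In the simultaneous game with the same payoff matrix, every strategy is.

Theorem~\ref{main} can also be phrased as a result on conditional dominance. We add alignment to the independence condition of Mailath, Samuelson, and Swinkels (1993), which we state for outcomes.

\begin{defin} A nonempty set $X_i\times X_{-i}\subseteq S$ is a \emph{normal-form information set} of $i$ at $T$ if the members of $X_i$ are $T$-aligned and, for all $r_i,s_i\in X_i$, some $t_i\in X_i$ yields the same outcomes in $T$ as $r_i$ on $X_{-i}$ and as $s_i$ outside $X_{-i}$.
\end{defin}

We compare the resulting tests along arbitrary orders of elimination. An \emph{elimination sequence} starts from $Y^0=S$. In step $k+1$ we choose any collection of triples $(i,T,s_i)$ such that $s_i$ is $T$-dominated in $Y^k$, and \emph{strike} each $s_i^T$ at $T$. The set $Y_i^{k+1}$ consists of the strategies $t_i$ such that no $t_i^T$ has been struck at $T$ so far. Thus, as in Schipper (2026), a partial strategy is removed together with all its extensions. Whether a member $s_i$ of $Y_i^k$ is $T$-dominated depends only on $s_i^T$. So $(D^k)$ is the sequence that always strikes as much as possible.

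\begin{prop}\label{tests} Let $Y$ be a term of an elimination sequence, $s_i\in Y_i$, and $T\in\mathbf{T}$. The following are equivalent.
\begin{itemize}
\item[(a)] $s_i$ is $T$-dominated in $Y$.
\item[(b)] $s_i$ is strictly dominated in $X\cap Y$ for some normal-form information set $X$ of $i$ at $T$.
\item[(c)] $s_i$ is strictly dominated in $S(h)\cap Y$ for some information set $h\subseteq T$ of $i$.
\end{itemize}
\end{prop}

Strict dominance in $V_i\times V_{-i}$ means here that $s_i\in V_i$, $V_{-i}\neq\emptyset$, and some mixture on $V_i$ has a strictly higher payoff $u_i^T$ throughout $V_{-i}$. Test (c) is the one used by Schipper (2026). His procedure keeps, in each tree, the partial strategies with no struck restriction. By Lemma~\ref{extend} in the appendix, these are exactly the ones induced by surviving strategies. Hence Theorem~\ref{main} and Proposition~\ref{tests} imply his Theorem 1. Test (b) gives the characterization by normal-form information sets that he left open.

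\section{Prudent Rationalizability and Iterated Admissibility\label{adm}}

The next definition is due to Heifetz, Meier, and Schipper (2021).

\begin{defin}[Prudent rationalizability] Let $\bar S_i^0=S_i$. Let $\bar S_i^{k+1}$ consist of the strategies in $\bar S_i^k$ that are rational at all information sets for some belief system $b_i$ such that $b_i(h)$ has support $\bar S^k_{-i}[h]$ whenever this set is nonempty. Let $\bar S_i^\infty=\bigcap_k\bar S_i^k$.
\end{defin}

Iterated admissibility in Schipper (2026, Section 6) considers each tree $T$ that contains an information set of player $i$. It removes $s_i$ if $s_i^T$ is weakly dominated with respect to $u_i^T$ by any mixture of surviving $T$-partial strategies.

\medskip
\noindent\textbf{Example (Continued) } Both trees contain information sets of Rowena. In $T$, the strategies beginning with $R$ are weakly dominated by $EM$. In $T'$, those beginning with $E$ are strictly dominated by $R$. So she has no strategy left after one round, although $R$ is prudent rationalizable. This contradicts Theorem 3 and Corollary 1 of Schipper (2026). The difficulty is that having one information set in $T$ does not make a player aware of $T$ at all her moves.\hfill$\Box$
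\medskip

The remedy is to hold fixed what the player does in the trees below $T$.

\begin{defin}[Iterated admissibility among siblings]\label{ia} Let $A^0=S$. Let $A_i^{k+1}$ consist of those $s_i\in A_i^k$ for which there is no tree $T$ such that a mixture of $T$-siblings of $s_i$ in $A_i^k$ weakly dominates $s_i$ on $A_{-i}^k$ with respect to $u_i^T$.
\end{defin}

\begin{theo}\label{prudent} In every finite dynamic game with unawareness, $A_i^k=\bar S_i^k$ for all $i\in I$ and $k\geq0$. The same holds if $T$-siblings are replaced by $T$-aligned strategies in Definition~\ref{ia}.
\end{theo}

The first version uses only payoffs and the maps from strategies to partial strategies, both of which Schipper's procedures use as well. It needs neither terminal nodes nor a condition on ties. The second version shows that prudent rationalizability, too, is determined by the reduced outcome form.

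\section{Order of Elimination\label{orders}}

We return to the elimination sequences of Section~\ref{strong}. By Proposition~\ref{tests}, they are also the orders in which conditionally strictly dominated strategies can be removed. A finite sequence is \emph{complete} if its final set contains no $T$-dominated strategy for any $T$.

\medskip
\noindent\textbf{Example (Order Dependence) } Let $T'$ be the following game of perfect information, of the kind studied by Reny (1992). Rowena plays \emph{out} for $(3,3)$, or \emph{in}. Then Colin plays \emph{stop} for $(2,2)$, or \emph{go}. Then Rowena plays \emph{down} for $(1,1)$, or \emph{across}. Finally, Colin plays \emph{left} for $(0,4)$ or \emph{right} for $(4,0)$. The tree $T$ gives Rowena a further action $M$ at her second move, with payoffs $(5,5)$. In $T$, Rowena is always aware, while Colin's information set at each node is its copy in $T'$.

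In $T'$, the sequence $(D^k)$ first removes \emph{in--down} and \emph{go--right}, and then \emph{in--across} and \emph{stop}. Colin is left with \emph{go--left}, so the unique outcome in $T$ is \emph{in}, \emph{go}, $M$. Alternatively, we can follow backward induction in $T'$ and remove \emph{go--right}, \emph{in--across}, \emph{go--left}, and \emph{in--down}, in this order. Now Colin is left with \emph{stop}, and completing the sequence gives the unique outcome \emph{out} in $T$.\hfill$\Box$
\medskip

Both orders predict \emph{out} in $T'$. They disagree on what Colin does at a move that he does not expect to have. This suggests the following condition.

\begin{defin} \emph{Unaware players are never surprised} if the following holds for every $i$ and every $s_i\in S_i^\infty$. If $s_i$ allows for a node $n$ at which $i$ is unaware, then $(s_i,s_{-i})$ reaches $\pi_i(n)$ for some $s_{-i}\in S_{-i}^\infty$.
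\end{defin}

The condition imposes nothing at nodes where the player is aware. It holds, for instance, if an unaware player always takes herself to be at the root of her tree, as in Section~\ref{example}.

\begin{theo}\label{order} Let $X$ and $Y$ be the final sets of two complete elimination sequences of a finite dynamic game with unawareness, and let $T\in\mathbf{T}$.
\begin{itemize}
\item[(i)] If for every $i$ each strategy in $X_i$ is $T$-aligned with some strategy in $Y_i$, then $z^T(X)\subseteq z^T(Y)$. In particular, $z^T(X)=z^T(Y)$ if $X^{T'}=Y^{T'}$ for all $T'$ below $T$.
\item[(ii)] If unaware players are never surprised, then $z^T(Y)=z^T(S^\infty)$.
\end{itemize}
\end{theo}

With one tree, the theorem reduces to the order independence of outcomes proved by Chen and Micali (2013). In general, part (i) says that only the final result in the trees below $T$ matters. The timing of the deletions there and the order of the deletions in $T$ are irrelevant. Conversely, any difference in that final result can matter.

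\begin{prop}\label{converse} For a finite game $\Gamma_0$ with a single tree, the following are equivalent.
\begin{itemize}
\item[(a)] All complete elimination sequences of $\Gamma_0$ end in the same set of strategies.
\item[(b)] In every game with two trees $T'\prec T$ whose game on $T'$ is $\Gamma_0$, possibly with further players who do not move in $T'$, all complete elimination sequences yield the same outcomes in $T$.
\end{itemize}
\end{prop}

The game constructed in the proof belongs to the class of Section~\ref{model}. Unlike our two examples, it does not satisfy the stronger nondelusion condition of Foo and Schipper (2026).

\appendix

\section{Properties of Information Sets\label{properties}}

Information sets are nonempty and satisfy the following conditions, numbered as in Schipper (2026). In I0 we make explicit that the tree of an information set is at most as expressive as the tree of the node, as in condition U0 of Foo and Schipper (2026).
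\begin{itemize}
\item[I0] If $n\in T$, then $\pi_i(n)$ is contained in a single tree $T'\preceq T$.
\item[I1] If $i$ is aware at $n$, then $n\in\pi_i(n)$.
\item[I2] Player $i$ holds the information set $\pi_i(n)$ at every node of $\pi_i(n)$.
\item[I3] If a node belongs to an information set of $i$, then $i$ is aware at all later nodes of that tree at which she is active.
\item[I4] The actions of $i$ at the nodes of $\pi_i(n)$ are available to her at $n$.
\item[I5] At nodes of one tree where $i$ has the same set of actions, she holds the same information set.
\item[I6] Suppose $i$ takes action $a$ at a node $m$ on the path to a later node $n$ of hers. Then the path to each node of $\pi_i(n)$ contains an earlier node $m'$ with $\pi_i(m')=\pi_i(m)$ at which she takes $a$.
\end{itemize}
In addition, a player's action sets at two nodes of one tree are equal or disjoint.

\section{Proofs}

When player $i$ is fixed, we write $r,s,t$ for her strategies and $q$ for profiles of her opponents.

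\subsection*{Proof of Proposition~\ref{reveal}}

The \emph{record} $e(n)$ of $i$ at a node $n$ is the set of pairs $(\pi_i(m),a)$ such that $m$ strictly precedes $n$ and $i$ takes $a$ at $m$ on the path to $n$. A strategy $r$ \emph{follows} a record if $r(g)=a$ for all its pairs $(g,a)$. A profile reaches $n$ exactly when each player follows her record at $n$. So the profiles reaching $n$ form a product set.

By I2 and I6, all nodes of an information set $h$ of $i$ have the same record $e(h)$, and $e(n)\subseteq e(\pi_i(n))$. By I1 and I2, if $g$ and $h$ lie in the same tree, then $g$ precedes $h$ exactly when $g$ occurs in $e(h)$. Precedence is transitive, and it is irreflexive because trees are finite. Hence $h$ does not occur in $e(h)$, no path meets $h$ twice, and the predecessors of $h$ are totally ordered.

\begin{lem}\label{recall} Let $h\subseteq T$ be an information set of $i$.
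\begin{itemize}
\item[(a)] Against a given $q\in S_{-i}(h)$, all strategies in $S_i(h)$ reach the same node of $h$. In particular, $S(h)=S_i(h)\times S_{-i}(h)$.
\item[(b)] Let $s\in S_i(h)$. Every replacement $s/r^h$ lies in $S_i(h)$ and is a $T$-sibling of $s$. If $r\in S_i(h)$, then $z^T(s/r^h,q)$ equals $z^T(r,q)$ for $q\in S_{-i}(h)$ and $z^T(s,q)$ for all other $q$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{recall}. } Every member of $S_i(h)$ follows $e(h)$, and $q$ follows the opponents' records at some node of $h$. This gives (a). By I1 and I3, the nodes of $T$ at which $i$ holds $h$ or a successor of $h$ are exactly her nodes at or after $h$. So in $T$ the replacement acts like $s$ until $h$ is reached and like $r$ from then on. It agrees with $s$ at all information sets outside $T$. Together with (a), this gives (b).\hfill$\Box$
\medskip

Suppose $z=z^T(s,q)$ and $z'=z^T(t,q)$ differ. Let $n$ be the node at which the two paths separate, and let $h=\pi_i(n)$. It suffices to show that $z$ and $z'$ have the same shadow if and only if $i$ is aware at $n$.

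Suppose she is aware at $n$, and let $r$ allow for $z$. By the product property, $z^T(r,q)=z$. So $r,t\in S_i(h)$, and Lemma~\ref{recall} gives $z^T(r/t^h,q)=z'$. By I0, no information set in $T$ is held at a node of a tree $T'\prec T$. Hence $r/t^h$ and $r$ have the same lower row. Thus the shadow of $z$ is contained in that of $z'$, and the reverse inclusion is symmetric.

Suppose instead that $h\subseteq T'\prec T$. By (R), there is $r_0\in S_i(h)$. Let $r$ agree with $r_0$ at the information sets occurring in $e(h)$ and with $s$ elsewhere. Then $r\in S_i(h)$. We claim that $r(g)=s(g)$ whenever $g=\pi_i(m)$ for a node $m$ on the path to $z$.
\begin{itemize}
\item If $m$ comes before $n$, then $(g,s(g))\in e(n)\subseteq e(h)$, and $r$ follows $e(h)$.
\item If $m=n$, then $g=h$ does not occur in $e(h)$.
\item If $m$ comes after $n$, then $h$ occurs in $e(g)$. If $g$ also occurred in $e(h)$, then I0 would place $g$ and $h$ in the same tree, and each would precede the other. So $g$ does not occur in $e(h)$.
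\end{itemize}
Hence $z^T(r,q)=z$ and $r(h)=s(h)$. Choose $q'$ such that $(r,q')$ reaches $h$. Any $r'$ with the same lower row as $r$ has $z^{T'}(r',q')=z^{T'}(r,q')$. Therefore $r'(h)=s(h)\neq t(h)$, and $r'$ does not allow for $z'$. The lower row of $r$ thus lies in the shadow of $z$ but not in that of $z'$.\hfill$\Box$

\subsection*{Proof of Proposition~\ref{tests}}

The next three lemmas treat two cases at once. In the \emph{strict case}, ``dominates'' means ``distinguishably dominates''. In the \emph{weak case} it means ``weakly dominates'', and $T$-dominance and elimination sequences are redefined accordingly. For $Q\subseteq S_{-i}$ and $h\subseteq T$, say that $\sigma$ \emph{beats} $s$ at $(h,Q)$ if $s\in S_i(h)$, $\sigma\in\Delta(S_i(h))$, the set $Q\cap S_{-i}(h)$ is nonempty, and $\sigma$ strictly (in the weak case, weakly) dominates $s$ on this set with respect to $u_i^T$. The first lemma adapts the link between distinguishable and conditional dominance found by Chen and Micali (2013).

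\begin{lem}\label{local} (a) If a mixture $\sigma$ of strategies $T$-aligned with $s$ dominates $s$ at $T$ on $Q$, then $\sigma$ beats $s$ at $(h,Q)$ for some $h\subseteq T$.

(b) If $s$ is beaten at $(h,Q)$ with $h\subseteq T$, then a mixture of $T$-siblings of $s$ dominates $s$ at $T$ on $Q$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{local}. } (a) Choose $q\in Q$ with $u_i^T(\sigma,q)>u_i^T(s,q)$. Let $n$ be the first node on the path of $(s,q)$ in $T$ at which some $r$ in the support of $\sigma$ acts differently from $s$. All strategies in the support reach $n$ against $q$. By Proposition~\ref{reveal}, $i$ is aware at $n$, so $n\in h=\pi_i(n)\subseteq T$. Thus $s$, $q$, and the support of $\sigma$ allow for $h$, which settles the weak case. By Lemma~\ref{recall}(a), $r$ and $s$ yield different outcomes against every member of $S_{-i}(h)$. In the strict case, $\sigma$ is therefore strictly better than $s$ throughout $Q\cap S_{-i}(h)$.

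(b) In the beating mixture, replace each $r$ by $s/r^h$ and apply Lemma~\ref{recall}(b).\hfill$\Box$
\medskip

Fix $T$. In the strict case, say that $\sigma$ \emph{covers} $s$ on $Q$ if for each $q\in Q$ either $u_i^T(\sigma,q)>u_i^T(s,q)$, or all strategies in the support of $\sigma$ yield $z^T(s,q)$. In the weak case, require only $u_i^T(\sigma,q)\geq u_i^T(s,q)$ on $Q$. In both cases, dominance is covering with at least one strict inequality. The following rules are checked separately for each $q$.
\begin{itemize}
\item[C1] Covering on $Q$ implies covering on every subset of $Q$.
\item[C2] If $\sigma$ covers (dominates) $s$ and $\tau$ covers $t$, then substituting $\tau$ for $t$ in $\sigma$ gives a mixture that covers (dominates) $s$.
\item[C3] If $\sigma$ covers (dominates) $s$ and $\sigma(s)<1$, then so does $\sigma$ conditioned on the strategies other than $s$.
\end{itemize}

A \emph{block} at $T$ is the set of all $T$-partial strategies of a player with given actions in the trees below $T$. So two strategies are $T$-siblings exactly when their $T$-partial strategies lie in one block. Fix an elimination sequence $(Y^k)$. For a block $F$ at $T$, let $F^k$ be the set of its members that are not struck at $T$ in the first $k$ steps.

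\begin{lem}\label{cover} Every member of $F$ is covered on $Y_{-i}^k$ by a mixture on $F^{k+1}$. In particular, all sets $F^k$ are nonempty.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{cover}. } Call $G\subseteq F$ sufficient if every member of $F$ is covered on $Y_{-i}^k$ by a mixture on $G$. The set $F^k$ is sufficient, trivially for $k=0$, and by induction and C1 otherwise. By Lemma~\ref{local}, each $s\in F^k\setminus F^{k+1}$ is dominated on $Y^k_{-i}$ by a mixture on $F$. If $G$ is sufficient, C2 shows that $s$ is dominated by a mixture on $G$, and C3 that it is dominated by one on $G\setminus\{s\}$. By C2 again, $G\setminus\{s\}$ is sufficient. Removing the members of $F^k\setminus F^{k+1}$ one at a time proves the lemma.\hfill$\Box$
\medskip

Call $\mathbf{D}\subseteq\mathbf{T}$ \emph{closed} if it contains every tree below any of its members.

\begin{lem}\label{extend} (a) Let $\mathbf{D}$ be closed, and suppose that no $s^T$ with $T\in\mathbf{D}$ is struck in the first $k$ steps. Then some member of $Y_i^k$ agrees with $s$ in all trees of $\mathbf{D}$. In particular, $Y_i^k\neq\emptyset$.

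(b) If $s\in Y_i^k$ is dominated at $T$ on $Y_{-i}^k$ by a mixture of its $T$-siblings, then these siblings can be chosen in $Y_i^k$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{extend}. } (a) Take $T\notin\mathbf{D}$ such that all trees below $T$ are in $\mathbf{D}$, and let $F$ be the block of $s^T$. Since $F^k\neq\emptyset$, we can change $s$ at information sets in $T$ so that $s^T\in F^k$. This affects no partial strategy for a tree in $\mathbf{D}$. Add $T$ to $\mathbf{D}$ and repeat until $\mathbf{D}=\mathbf{T}$.

(b) Let $F$ be the block of $s^T$. As $F^k$ is sufficient, C2 shows that a mixture on $F^k$ dominates $s^T$. Each member of $F^k$ extends to a member of $Y_i^k$ by (a), applied to $T$ and the trees below it.\hfill$\Box$
\medskip

We now prove the proposition. Suppose (a) holds with the mixture $\sigma$. Lemma~\ref{local}(a) gives (c), with the same $\sigma$ and some $h\subseteq T$. Let $X_i$ consist of the members of $S_i(h)$ that are $T$-aligned with $s_i$. By Lemma~\ref{recall}(b), $X_i\times S_{-i}(h)$ is a normal-form information set, so (b) holds too.

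Lemmas~\ref{local}(b) and~\ref{extend}(b) show that (c) implies (a). Finally, suppose (b) holds. Replace each $r_i$ in the dominating mixture by a member of $X_i$ that yields the outcomes of $r_i$ on $X_{-i}$ and those of $s_i$ elsewhere. The result is a mixture of strategies $T$-aligned with $s_i$ that distinguishably dominates $s_i$ on $Y_{-i}$. Lemmas~\ref{local} and~\ref{extend}(b) then give (a).\hfill$\Box$

\subsection*{Proof of Theorems~\ref{main} and~\ref{prudent}}

We use Lemmas 3 and 4 of Pearce (1984). A row of a finite matrix is not strictly dominated by a mixture of rows if and only if it is a best reply to some distribution on the columns. It is not weakly dominated if and only if it is a best reply to some distribution with full support.

By Lemma~\ref{recall}(b), a strategy in $S_i(h)$ is rational at $h$ exactly when it is a best reply within $S_i(h)$. By Lemmas~\ref{local} and~\ref{extend}(b), a strategy $s\in Y_i^k$ is $T$-dominated in $Y^k$ exactly when it is beaten at $(h,Y^k_{-i})$ for some $h\subseteq T$. This yields the following criterion.
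\begin{itemize}
\item[$(*)$] A strategy $s\in Y_i^k$ is $T$-dominated in $Y^k$ for no $T$ if and only if, for each $h$ with $Y_{-i}^k[h]\neq\emptyset$, it is rational at $h$ for some belief on $Y_{-i}^k[h]$. In the weak case, this belief is required to have full support on $Y_{-i}^k[h]$.
\end{itemize}

Next we assemble separate beliefs into a belief system, as in Schipper (2026, Lemma 2). Suppose that for each $h$ with $S(h)\neq\emptyset$, the strategy $s$ is rational at $h$ for some $\mu_h\in\Delta(S_{-i}[h])$. Define $b$ recursively. If $h$ has an immediate predecessor $g$ with $b(g)(S_{-i}[h])>0$, let $b(h)$ be the conditional of $b(g)$. Otherwise let $b(h)=\mu_h$. The sets $S_{-i}[h]$ shrink along the precedence relation, so $b$ is a belief system.

Moreover, $s$ is rational for $b$ everywhere, by induction along precedence. Indeed, suppose $s$ allows for $h$ and $b(h)$ is the conditional of $b(g)$. If some $r\in S_i(h)$ did better than $s$ against $b(h)$, then by Lemma~\ref{recall}(b) the strategy $s/r^h\in S_i(g)$ would do better than $s$ against $b(g)$.

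\medskip
\noindent\emph{Theorem~\ref{main}.} Assume $D^\ell=S^\ell$ for all $\ell\leq k$. If $s\in S_i^{k+1}$, then applying $(*)$ to $D^0,\dots,D^k$ in turn gives $s\in D_i^{k+1}$.

Conversely, let $s\in D_i^{k+1}$. For $h$ with $S(h)\neq\emptyset$, let $\ell(h)$ be the largest $\ell\leq k$ with $D_{-i}^\ell[h]\neq\emptyset$. Since $s\in D_i^{\ell(h)+1}$, criterion $(*)$ provides a belief $\mu_h$ on $D_{-i}^{\ell(h)}[h]$ for which $s$ is rational at $h$. Construct $b$ as above. We claim that $b(h)$ is concentrated on $D_{-i}^{\ell(h)}[h]$. This is clear if $b(h)=\mu_h$. Otherwise $b(h)$ is the conditional of some $b(g)$, for which the claim holds by induction. Then $D_{-i}^{\ell(g)}[h]\neq\emptyset$, so $\ell(h)\geq\ell(g)$. Also $S_{-i}(h)\subseteq S_{-i}(g)$, so $\ell(h)\leq\ell(g)$. This proves the claim. Since the sets $D^\ell$ are nested, $b$ shows that $s\in S_i^{k+1}$.\hfill$\Box$

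\medskip
\noindent\emph{Theorem~\ref{prudent}.} Siblings are aligned, so $(A^k)$ is an elimination sequence for the weak case. By Lemmas~\ref{local} and~\ref{extend}(b), a strategy that is $T$-dominated in $A^k$ is weakly dominated by a mixture of its $T$-siblings in $A_i^k$. Hence the two versions of the procedure coincide.

Assume $A^k=\bar S^k$. Then $(*)$ gives $\bar S_i^{k+1}\subseteq A_i^{k+1}$. Conversely, let $s\in A_i^{k+1}$ and $S(h)\neq\emptyset$. If $A_{-i}^k[h]\neq\emptyset$, use $(*)$ to choose $\mu_h$ with this support. If not, then $k\geq1$, and we take $\mu_h$ from a belief system showing that $s\in\bar S_i^k$. Construct $b$ as above. If $A^k_{-i}[h]\neq\emptyset$, then $A^k_{-i}[g]\neq\emptyset$ for every predecessor $g$ of $h$. Conditioning a belief with support $A^k_{-i}[g]$ on $S_{-i}[h]$ gives a belief with support $A^k_{-i}[h]$. So $b$ has the required supports, and $s\in\bar S_i^{k+1}$.\hfill$\Box$

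\subsection*{Proof of Theorem~\ref{order}}

We work in the strict case and fix $T$. Members of one block are $T$-aligned, so we may speak of aligned blocks. Let $\Theta=(\Theta_i)_{i\in I}$ specify a nonempty set of blocks at $T$ for each player. A \emph{$\Theta$-move} changes a product set $V=\prod_iV_i\subseteq S^T$ in one of two ways.
\begin{itemize}
\item[M1] Delete one $s\in V_i$ that is covered on $V_{-i}$ by a mixture of other members of $V_i$ in its block.
\item[M2] Delete $V_i\cap F$, for one block $F\notin\Theta_i$ that meets $V_i$.
\end{itemize}
No move empties a block in $\Theta$. Call $V$ \emph{$\Theta$-final} if it arises from $S^T$ by $\Theta$-moves, meets only blocks in $\Theta$, and no member of any $V_i$ is dominated on $V_{-i}$ by a mixture of members of $V_i$ in its block. By C3, making moves until none is available gives a $\Theta$-final set. For $F\in\Theta_i$, define the family of outcome sets
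\[
O_i(V,F)=\left\{z^T(s,V_{-i}) : s\in V_i\cap F\right\}.
\]

\begin{lem}\label{confluence} (a) The families $O_i(V,F)$, and hence the set $z^T(V)$, are the same for all $\Theta$-final $V$. Denote them by $O_i(\Theta,F)$ and $Z(\Theta)$.

(b) If $\Theta_j\subseteq\Theta_j'$ for all $j$, then $Z(\Theta)\subseteq Z(\Theta')$.

(c) Suppose that for all $j$ each block in $\Theta_j$ is aligned with one in $\Theta_j'$, and vice versa. Then $O_i(\Theta,F)=O_i(\Theta',F')$ whenever $F\in\Theta_i$ and $F'\in\Theta'_i$ are aligned. In particular, $Z(\Theta)=Z(\Theta')$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{confluence}. } (a) Call two product sets isomorphic if there are bijections between their factors that preserve blocks and outcomes. Moves act on isomorphism classes. We apply the lemma of Newman (1942): if there is no infinite sequence of moves, and the results of any two moves from one object can be led by further moves to a common object, then every object leads to exactly one object that admits no move.

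Every move deletes something, so there is no infinite sequence. Consider two different moves from $V$. If they concern different players or different blocks, each remains available after the other by C1, and they commute. If they are M1 and M2 in one block, then M1 followed by M2 has the same result as M2.

It remains to consider two moves M1 in one block. Say $s$ is covered by $\sigma$ and $t\neq s$ by $\tau$, where $\sigma(s)=\tau(t)=0$. Substituting $\sigma$ for $s$ in $\tau$ gives a mixture that covers $t$, with weight $0$ on $s$ and weight $\tau(s)\sigma(t)$ on $t$. If $\tau(s)\sigma(t)<1$, then by C3 we can delete $t$ after $s$, and symmetrically $s$ after $t$. Otherwise $s$ and $t$ cover each other. They then yield the same outcomes on $V_{-i}$, so the two results are isomorphic.

Thus all maximal sequences of moves from $S^T$ end in isomorphic sets. From a $\Theta$-final set, a move can only delete a strategy that has the same outcomes as another remaining member of its block. Such a move preserves finality and all the families $O_j(V,F)$. This proves (a).

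(b) Every $\Theta'$-move is a $\Theta$-move. So a $\Theta'$-final set can be reduced further to a $\Theta$-final set.

(c) By (a), we may use a convenient sequence of moves. First delete all blocks outside $\Theta$. Then, in rounds, delete all strategies that are dominated within their blocks. By the argument of Lemma~\ref{cover}, each strategy deleted in a round is covered by survivors of that round in its block. So by C1 a round is a sequence of moves M1. Do the same for $\Theta'$.

Suppose two partial strategies lie in aligned blocks and prescribe the same actions at the information sets in $T$. They cannot part at a node of $T$ where the player is aware. By Proposition~\ref{reveal}, they cannot part at any other node of $T$ either. So they always yield the same outcome in $T$.

We claim that after each round the same assignments of actions to the information sets in $T$ survive in any two aligned blocks, in the same run or in different runs. This is true before the first round. If it is true before some round, then each player faces the same columns of outcomes in both runs, up to duplicates, and her aligned blocks contain the same rows. So the round deletes the same assignments. This proves the claim, and (c) follows.\hfill$\Box$
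\medskip

Let $(Y^k)$ be a complete sequence with final set $Y$, and let $\Theta^Y$ consist of the blocks that meet the sets $Y_i^T$. We check that $Y^T$ is $\Theta^Y$-final. By Lemma~\ref{extend}(a), $(Y_i^k)^T$ is the union of the nonempty sets $F^k$ over those blocks $F$ whose restrictions to the trees below $T$ are not struck in the first $k$ steps. To pass from $(Y^k)^T$ to $(Y^{k+1})^T$, first delete the members of $F^k\setminus F^{k+1}$ in these blocks. By Lemma~\ref{cover} and C1, these are moves M1. Then delete the blocks with a newly struck restriction, which are moves M2. Completeness gives finality. The same applies to $X$.

\medskip
\noindent\emph{Part (i).} By hypothesis, each block in $\Theta_i^X$ is aligned with one in $\Theta_i^Y$. Taking unions player by player, Lemma~\ref{confluence} gives
\[
z^T(X)=Z(\Theta^X)\subseteq Z(\Theta^X\cup\Theta^Y)=Z(\Theta^Y)=z^T(Y).
\]
If $X^{T'}=Y^{T'}$ for all $T'$ below $T$, then by Lemma~\ref{extend}(a) each member of $X_i$ has a $T$-sibling in $Y_i$, and vice versa. So both inclusions hold.

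\medskip
\noindent\emph{Part (ii).} By Theorem~\ref{main}, we may take $X=S^\infty$. Say that $s\in X_i$ and $t\in Y_i$ \emph{match on} a closed set $\mathbf{D}$ if $z^{T'}(s,X_{-i})=z^{T'}(t,Y_{-i})$ for all $T'\in\mathbf{D}$. We claim that for every $i$ each member of $X_i$ has a match in $Y_i$, and vice versa. This holds for $\mathbf{D}=\emptyset$. Suppose it holds for $\mathbf{D}$, and take $T\notin\mathbf{D}$ such that all trees below $T$ are in $\mathbf{D}$.

Let $s$ and $t$ match on $\mathbf{D}$. Suppose they part at a node $n\in T$ where $i$ is unaware. Then $h=\pi_i(n)$ lies in some $T'\in\mathbf{D}$. Since unaware players are never surprised, $(s,q)$ reaches $h$ for some $q\in X_{-i}$. The outcome $z^{T'}(s,q)$ is also produced by $t$. Hence $t(h)=s(h)$, a contradiction. By Proposition~\ref{reveal}, $s$ and $t$ are $T$-aligned.

So Lemma~\ref{confluence}(c) applies to $\Theta^X$ and $\Theta^Y$, and to the blocks of $s^T$ and $t^T$. It yields $r\in Y_i^T$ in the block of $t^T$ with $z^T(r,Y_{-i})=z^T(s,X_{-i})$. By Lemma~\ref{extend}(a), some member of $Y_i$ agrees with $t$ in the trees of $\mathbf{D}$ and with $r$ in $T$. It matches $s$ on $\mathbf{D}\cup\{T\}$. In the same way, $s$ can be modified within $X_i$ to match $t$ on $\mathbf{D}\cup\{T\}$. By induction, the claim holds for $\mathbf{D}=\mathbf{T}$, which gives (ii).\hfill$\Box$

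\subsection*{Proof of Proposition~\ref{converse}}

In a game as in (b), all strategies of a player are $T'$-aligned. By Lemma~\ref{extend}(a), striking at $T$ does not change the surviving $T'$-partial strategies. Hence every complete sequence restricts to a complete sequence of $\Gamma_0$. Conversely, every complete sequence of $\Gamma_0$ can be run at $T'$ and then completed by striking at $T$ only. In particular, (a) implies (b) by Theorem~\ref{order}(i).

Suppose (a) fails, so that a strategy $s$ of some player $i$ survives one complete sequence of $\Gamma_0$ and is deleted in another. Call $t$ equivalent to $s$ if the two yield the same outcomes in $\Gamma_0$ against all profiles. Modify the second sequence by deleting all remaining equivalents together with $s$, and then completing it in any way.

Let $T'$ be the tree of $\Gamma_0$. We build $T$ from a new root, at which a new player 0 is aware and has the following actions.
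\begin{itemize}
\item The action \emph{out} ends the game and pays her $0$.
\item One action leads to the subtree $T'$, whose terminal nodes pay her $-1$.
\item For each terminal node $z$ of $\Gamma_0$ that $s$ allows for, an action $a_z$ leads to a chain of nodes of $i$. The chain copies the moves of $i$ on the path to $z$, with the same action sets. Any action off that path ends the game and pays player 0 the amount $1$. The end of the chain pays her $0$.
\end{itemize}
The other players receive $0$ at the new terminal nodes. At each decision node of $T$ other than the root, the active players hold the information sets in $T'$ of the node that is copied. Their records are those of the copied node, so I0--I6 and (R) are inherited from $\Gamma_0$.

Extend the two sequences of $\Gamma_0$ to complete sequences of this game. In the first, $s$ survives throughout. Against $s$, every action of player 0 other than \emph{out} gives a different outcome and a payoff of at most $0$. So \emph{out} is never dominated. In the second, no equivalent of $s$ survives. A strategy that follows all chains is equivalent to $s$, so every surviving strategy of $i$ leaves some chain. The uniform mixture of the actions $a_z$ then pays more than $0$ against every surviving profile. By Lemma~\ref{extend}(b) and completeness, \emph{out} does not survive. Thus (b) fails.\hfill$\Box$

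\end{document}
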